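# On the Identification Time and the Switching Rule of ADMM for $L_1$ over $L_2$ Minimization with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method ADMM$_p$ for $L_1/L_2$-regularized least squares reaches the support of a nondegenerate limit after finitely many iterations. In practice, one switches to Newton's method once the support has been unchanged for $T$ iterations. Neither a formula for the identification time nor a guarantee for this rule has been available.

We determine both asymptotically in a Gaussian model. The $m\times n$ sensing matrix and the $s$ nonzero entries of the signal are Gaussian, $m\gg s\log^2 n$, $n$ is polynomial in $s$, and the noise-to-signal ratio is at most about one. The regularization weight is $\gamma_0\sqrt s$ with fixed $\gamma_0\le 1/3$, the penalty $\beta$ is large, and the method starts from a thresholded back-projection.

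First, the identification time is $(\beta/\nu)(\log(c_*s)+\mathcal G)$, where $\mathcal G$ is asymptotically standard Gumbel, $\nu$ is explicit, and $c_*$ is given by a planar differential equation. Second, if $\nu T/\beta\to\vartheta$, the switching rule returns the correct support with probability tending to Euler's product $\prod_{l\ge1}(1-e^{-l\vartheta})$. We also find the limit law of the number of misclassified indices. Finally, after a correct switch, Newton's method converges quadratically from its first step.

**Index Terms:** Sparse recovery, activity identification, ADMM, switching rule, extreme values, leave-one-out analysis.

## I. Introduction

The ratio of the $L_1$ and $L_2$ norms is a scale-invariant measure of sparsity. Its use in compressive sensing is supported by experiments, recovery guarantees and convergence theory [2]–[5]. We consider the model

$$
\min_{x\in\mathbb R^n}F(x):=g(x)+\tfrac12\|Ax-b\|^2,\qquad g(x)=\gamma\frac{\|x\|_1}{\|x\|},\tag{1}
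$$

where $\|\cdot\|$ is the Euclidean norm and $g(0)=\gamma$. The proximal mapping of $g$ can be computed exactly, which leads to the method ADMM$_p$ of Tao [2]:

$$
\begin{aligned}
x^{k+1}&\in\arg\min_x\ g(x)+\tfrac\beta2\|x-y^k+z^k/\beta\|^2,\\
y^{k+1}&=\arg\min_y\ \tfrac12\|Ay-b\|^2+\tfrac\beta2\|y-x^{k+1}-z^k/\beta\|^2,\\
z^{k+1}&=z^k+\beta(x^{k+1}-y^{k+1}).
\end{aligned}\tag{2}
$$

Its convergence theory requires $\beta>2\|A\|^2$.

### A. Motivation

Write $\Lambda_k=\operatorname{supp}(x^k)$. Using partial smoothness [6], [7], Tao, Zhang and Xia [1] showed that if $x^k\to\bar x\ne0$ and $0\in\operatorname{ri}\partial F(\bar x)$, then the *identification time*

$$
K=\min\{k:\ \Lambda_l=\operatorname{supp}(\bar x)\text{ for all }l\ge k\}
$$

is finite. They proposed to stop (2) at iteration $k_T+T$, where

$$
k_T=\min\{k:\ \Lambda_k=\Lambda_{k+1}=\dots=\Lambda_{k+T}\},\tag{3}
$$

and to continue with a Newton method on $\Lambda_{k_T}$. They point out two gaps: there is no expression for $K$, and there is no guarantee that (3) finds the right support. Their analysis of the Newton phase assumes that it does. Rules of this kind have long been used in bound-constrained optimization [8].

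For convex problems, upper bounds on identification times are known in terms of the smallest complementarity margin [9]–[11], and recently also for degenerate primal-dual problems [12]. For nonconvex problems, adaptive thresholding can recover the limiting support in finitely many steps [13], [14]. Such results do not determine the reliability of (3), which depends on the *gaps* between successive support changes. To our knowledge, neither these gaps nor the distribution of $K$ has been determined before.

### B. This paper

We compute the joint limit law of the last support changes of (2) in a Gaussian model. The mechanism has three parts.

1. The ratio penalty creates one isolated slow mode, whose rate $\nu$ comes from a Hessian eigenvalue computed in [1]. All entries that are about to vanish follow this mode.
2. An index with complementarity margin $\chi$ therefore leaves the support after about $(\beta/\nu)\log(1/\chi)$ iterations.
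3. The smallest margins have order $1/s$ and form a Poisson process in the limit.

The main difficulty is precision. At the last support changes, the Euclidean error has order $s^{-1/2}$, while the deciding entries have order $s^{-1}$. Euclidean convergence estimates cannot resolve them. We must follow individual entries, with small *relative* error, for about $\beta\log s$ nonsmooth iterations.

To do so, we combine a curvature bound that is sharp across changes of support with the leave-one-out method [16], [17]. Indices outside the signal are excluded by a dynamic form of the primal-dual witness argument [18]. The product formula comes from Rényi's representation of order statistics [19]. Limit laws for halting times have a precedent in the work of Deift and Trogdon on eigenvalue algorithms [15].

### C. Contribution

All results hold under Assumption 1 below.

1. **The identification time.** We obtain $K$ up to $o(\beta)$ in distribution, with Gumbel fluctuations (Theorem 1).
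2. **The switching rule.** We obtain the limit law of the number of indices misclassified by (3) (Theorem 2). A window $T$ of order $\beta$ is necessary and sufficient for any fixed success probability in $(0,1)$. No factor $\log s$ is needed.
3. **The Newton phase.** After a correct switch, unit Newton steps preserve all signs and converge quadratically (Theorem 3).

### D. Organization

Section II states the model and the curvature bound. Section III describes the margins and the limiting flow. Section IV contains the main theorems, Section V evaluates their formulas, and Section VI concludes. Proofs are in the appendices.

## II. Preliminary

Let $a_j$ be the $j$th column of $A$, and let $\phi$ be the standard normal density. Soft thresholding is $(\mathcal S_\theta x)_i=\operatorname{sign}(x_i)(|x_i|-\theta)_+$. Vectors indexed by a subset are extended by zero when necessary.

**Assumption 1.** Fix $0<\theta_0\le\gamma_0\le1/3$ and $C_0>1$, and let $s\to\infty$.

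1. The dimensions satisfy $m\le n\le s^{C_0}$ and $m/(s\log^2n)\to\infty$. The entries of $A$ are independent $N(0,1/m)$.
2. The data are $b=Ax^*+\varepsilon$, where $\varepsilon$ is deterministic and $\|\varepsilon\|^2\le s$. The signal is supported on a fixed set $S$ of size $s$, and $x^*_S\sim N(0,I_s)$ is independent of $A$.
3. The parameters satisfy $\gamma=\gamma_0\sqrt s$, $10n/m\le\beta\le n$ and $\beta/\log n\to\infty$.
4. With $u=\mathcal S_{\theta_0}(A^\top b)$, the initial point is
$$
x^0=y^0=\frac{\langle A^\top b,u\rangle}{\|u\|^2}\,u,\qquad z^0=A^\top(Ax^0-b).\tag{4}
$$

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $s$. An event holds *with high probability* (w.h.p.) if its probability tends to one. Put

$$
h=\frac1\beta,\quad t_k=hk,\quad \eta=\sqrt{\frac sm}+h+\frac1{\sqrt s},\quad \omega=\sqrt{\eta\log s},\quad G=A_S^\top A_S,\quad d=A_S^\top b .
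$$

Then $\omega\to0$. Standard Gaussian estimates [20] give $\|x^*\|/\sqrt s\to1$ in probability and, w.h.p.,

$$
\|A\|^2<\frac{5n}m,\quad \|G-I\|\le3\eta,\quad \|A_S^\top\varepsilon\|\le2\eta\sqrt s,\quad \max_j\|a_j\|\le2,\quad \|x^*\|_\infty\le2\sqrt{\log s}.\tag{5}
$$

In particular, $\beta>2\|A\|^2$ w.h.p.

For $x\neq0$, the subdifferential of $g$ is [5, (2.3)]

$$
\partial g(x)=\{\lambda(x)v-\mu(x)x:\ v\in\partial\|x\|_1\},\qquad \lambda(x)=\frac{\gamma}{\|x\|},\quad \mu(x)=\frac{\gamma\|x\|_1}{\|x\|^3}.
$$

Let $\mathcal R=\{x\in\mathbb R^S:0.9\le\|x\|/\sqrt s\le1.1\}$. On $\mathcal R$, the functions $\lambda$ and $\mu$ are $C/\sqrt s$-Lipschitz, $\lambda\asymp1$, and $\mu<1/2$.

The next lemma compares points whose supports may differ. It uses the nearly active indices of only one of them.

**Lemma 1.** *Let $x,\tilde x\in\mathcal R$, $v\in\partial\|x\|_1$, $w=\lambda(x)v-\mu(x)x$ and $\tilde w\in\partial g(\tilde x)$. Put $D=\tilde x-x$. Suppose that $0<\varrho<1$, that $\|D\|\le c\varrho\sqrt s$, and that at most $Ns$ indices in $S$ satisfy $|v_j|>1-\varrho$. Then*

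$$
\langle\tilde w-w,D\rangle\ge-\left(\frac{\gamma_0\big(\kappa+\sqrt{4N-3\kappa^2}\big)}{2r^2}+\frac{C\|D\|}{\sqrt s}\right)\|D\|^2,\tag{6}
$$

*where $r=\|x\|/\sqrt s$ and $\kappa=\|x\|_1/(\sqrt s\|x\|)$. For $N\le1$, the first fraction is at most $0.48$.*

*Proof.* See Appendix A. ∎

## III. Margins and the Limiting Flow

Let $\xi$ be a real random variable with $0.999\le(\mathbb E\xi^2)^{1/2}\le1.001$. We identify a vector $\xi\in\mathbb R^S$ with a uniformly chosen entry of it. For $0\le\theta\le0.36$, define

$$
R(\theta)=\big(\mathbb E(|\xi|-\theta)_+^2\big)^{1/2},\quad \kappa(\theta)=\frac{\mathbb E(|\xi|-\theta)_+}{R(\theta)},\quad N(\theta)=\mathbb P(|\xi|>\theta),\quad P=R+\theta\kappa .
$$

The number $P(\theta)$ is the length of the projection of $\xi$ onto the line through $\mathcal S_\theta\xi$. Since $|\xi-\mathcal S_\theta\xi|\le\theta$, we have $P^2\ge\mathbb E\xi^2-\theta^2$ and $R\ge(\mathbb E\xi^2)^{1/2}-\theta$. Together with differentiation, this gives

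$$
R\ge0.63,\qquad 0.93\le P\le1.001,\qquad P'=-\frac{\theta(N-\kappa^2)}R,\qquad(\theta P)'\ge0.7,\tag{7}
$$

where derivatives are taken almost everywhere.

Hence $\theta P(\theta)=\gamma_0$ has a unique root $\Theta(\xi)\in(0,0.36)$. Define

$$
\nu(\xi)=1-\frac{\gamma_0\big(\kappa+\sqrt{4N-3\kappa^2}\big)}{2P^2}\bigg|_{\theta=\Theta(\xi)}.\tag{8}
$$

We also associate with $\xi$ the planar system

$$
\dot\theta=\frac{R(\theta)}r\Big(\frac{\gamma_0}r-\theta\Big),\qquad \dot r=P(\theta)-r,\qquad \theta(0)=\theta_0,\quad r(0)=P(\theta_0).\tag{9}
$$

The constants in our theorems are those of a standard normal $\xi$:

$$
\theta_*=\Theta(\xi),\qquad \nu=\nu(\xi),\qquad c_*=2\phi(\theta_*)\lim_{t\to\infty}e^{\nu t}\big(\theta_*-\theta(t)\big).\tag{10}
$$

Here $\theta_*>\gamma_0\ge\theta_0$ and $1/2<\nu<1$. Proposition 2 shows that the limit exists and is positive.

For a vector $\xi$, let $\bar X(\xi)=(P/R)\,\mathcal S_\theta\xi$, evaluated at $\theta=\Theta(\xi)$. By (7), $\Theta$ is $C/\sqrt s$-Lipschitz and $\bar X$ is $C$-Lipschitz. Extend both to $\mathbb R^S$ with the same constants by Kirszbraun's theorem. Under (5), the contraction principle gives a unique solution of

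$$
\bar\xi=d-(G-I)\bar X(\bar\xi).\tag{11}
$$

W.h.p. $\|\bar\xi-x^*_S\|\le C\eta\sqrt s$, so $\bar\xi$ lies in the original domain of these maps. Set

$$
\bar x=\bar X(\bar\xi),\qquad\bar\theta=\Theta(\bar\xi),\qquad\bar\nu=\nu(\bar\xi),\qquad \chi_i=\bar\theta-|\bar\xi_i|\quad(i\in S).
$$

Then $\lambda(\bar x)=\bar\theta$ and $1-\mu(\bar x)=R(\bar\theta)/P(\bar\theta)$. Therefore

$$
\bar\xi=(1-\mu(\bar x))\bar x+\bar\theta\bar v\quad\text{for some }\bar v\in\partial\|\bar x\|_1.\tag{12}
$$

By (11), $\bar x$ is a stationary point of $F$ on $\mathbb R^S$. We call $\chi_i$ the *margin* of index $i$. It is negative exactly when $\bar x_i\ne0$.

**Proposition 1.** *Under Assumption 1, the following hold.*

1. *The points $s\chi_i$, $i\in S$, converge in distribution to a Poisson process on $\mathbb R$ of intensity $2\phi(\theta_*)$.*
2. *Fix $q>1$. The probability that some interval $[y/q,y]$ with $M/s\le y\le\theta_*-\theta_0/2$ contains no margin is at most $C_q/M+o(1)$.*
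3. *W.h.p., $\#\{i:|\chi_i|\le y\}\le Cs\sqrt y$ for all $y>0$.*
4. *We have $|\bar\theta-\theta_*|+|\bar\nu-\nu|=O_{\mathbb P}(\eta)$.*

*Proof.* See Appendix B. ∎

Now solve (9) with $\xi=\bar\xi$, and put

$$
X(t)=\frac{r(t)}{R(\theta(t))}\,\mathcal S_{\theta(t)}\bar\xi,\qquad \chi(t)=\bar\theta-\theta(t),\qquad\rho(t)=e^{-\bar\nu t}.
$$

**Proposition 2.** *The limit in (10) exists and is positive. Under Assumption 1, the following hold w.h.p., uniformly in $t\ge0$.*

1. *We have $\chi(t)\asymp-\dot\chi(t)\asymp\lambda(X(t))-\theta(t)\asymp\rho(t)$. Moreover, $\chi(t)=\bar c\rho(t)(1+O(e^{-ct}))$, where $2\phi(\theta_*)\bar c\to c_*$ in probability.*
2. *We have $0.93\le r(t)\le1.001$. For almost every $t$, there is $v(t)\in\partial\|X(t)\|_1$ such that*
$$
\dot X=\bar\xi-X-\lambda(X)v+\mu(X)X,\qquad \|X-\bar x\|+\|v-\bar v\|+\|\dot X\|\le C\sqrt s\,\rho .\tag{13}
$$
3. *We have $|X_i(t)|\asymp(\chi(t)-\chi_i)_+$ and $|\dot X_i(t)|\le C(\rho(t)+|\chi_i|)$.*
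4. *We have $1/2<\bar\nu\le1-\mu(\bar x)-c$.*

*Proof.* See Appendix C. ∎

## IV. Activity Identification

### A. Identification Time of ADMM$_p$

The flow $X$ deletes index $i\in S$ at time

$$
\tau_i=\inf\{t\ge0:\chi(t)\le\chi_i\}\in[0,\infty].
$$

Our main estimate says that ADMM$_p$ reproduces all these times simultaneously.

**Proposition 3.** *Under Assumption 1, the following hold w.h.p. The iterates $x^k$ are uniquely determined, are supported in $S$, and converge to $\bar x$, with $0\in\operatorname{ri}\partial F(\bar x)$. For all $i\in S$ and $k\ge0$,*

$$
x_i^k\bar\xi_i>0\ \text{ if }t_k<\tau_i-C\omega,\qquad x_i^k=0\ \text{ if }t_k>\tau_i+C\omega.\tag{14}
$$

*In addition, $\|x^k-\bar x\|\le C\sqrt s\,\rho(t_k)$ for $t_k\le15\log s$.*

*Proof.* See Appendix D. ∎

The support of $\bar x$ is smaller than $S$: roughly, it omits the entries of the signal below $\theta_*$. As in [1], identification refers to the support of the limit.

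Let $K_i$ be the first iteration from which $x_i^k$ is always zero or always nonzero. Order these numbers as $K_{(1)}\ge K_{(2)}\ge\cdots$, so that w.h.p. $K=K_{(1)}$. Let $U_1<U_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

**Theorem 1.** *Under Assumption 1, for every fixed $j_0$,*

$$
\Big(\frac{\nu K_{(j)}}\beta-\log(c_*s)\Big)_{j\le j_0}\ \longrightarrow\ (-\log U_j)_{j\le j_0}
$$

*in distribution. In particular, for every $u\in\mathbb R$,*

$$
\mathbb P\Big(K\le\frac\beta\nu\big(\log(c_*s)+u\big)\Big)\longrightarrow\exp(-e^{-u}).
$$

*Proof.* See Appendix E. ∎

### B. The Switching Rule

Let $\mathcal E_T=\#\big(\Lambda_{k_T}\triangle\operatorname{supp}(\bar x)\big)$ be the number of indices misclassified by (3). We do not apply the optional hard-shrinkage step of [1].

**Theorem 2.** *Let Assumption 1 hold, and let $T\ge1$ be deterministic with $\nu T/\beta\to\vartheta\in[0,\infty]$. For every fixed integer $j\ge0$,*

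$$
\mathbb P(\mathcal E_T\le j)\longrightarrow\prod_{l=j+1}^\infty\big(1-e^{-l\vartheta}\big).\tag{15}
$$

*Proof.* See Appendix E. ∎

**Remark 1.** The limiting failure probability is at most $1/(e^\vartheta-1)$. Thus

$$
T=\Big\lceil\frac\beta\nu\log\Big(1+\frac1p\Big)\Big\rceil
$$

gives limiting failure probability at most $p$. Since $\nu>1/2$, one may replace $\beta/\nu$ by $2\beta$. A successful run then stops after $(1+o_{\mathbb P}(1))K$ iterations. In contrast, if $T=o(\beta)$, and in particular if $T$ is fixed, then $\mathcal E_T\to\infty$ in probability.

### C. High-Order Convergence Guarantees

**Theorem 3.** *Let Assumption 1 hold, and let $\nu T/\beta\to\vartheta\in(0,\infty)$. Starting from $u^0=x^{k_T+T}$, apply exact Newton steps of unit length to $F$ restricted to the coordinates in $\Lambda_{k_T}$. Outside an event of probability $o(1)$, if $\mathcal E_T=0$, then all Newton iterates $u^j$ are well defined, have the sign pattern of $\bar x$, and satisfy*

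$$
\|u^{j+1}-\bar x\|\le\frac C{\sqrt s}\|u^j-\bar x\|^2,\qquad\frac{\|u^j-\bar x\|}{\sqrt s}\le s^{-0.9\cdot2^j}\qquad(j\ge0).
$$

*Proof.* See Appendix E. ∎

## V. Numerical Values

The table evaluates the limit (15). Its entries are not simulation results.

| $\vartheta=\lim\nu T/\beta$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Correct support | 0.135 | 0.504 | 0.846 | 0.948 | 0.993 |
| At most one wrong index | 0.343 | 0.798 | 0.979 | 0.997 | 1.000 |

For small $\gamma_0$, formula (8) gives $\nu\approx1-1.12\gamma_0$. A window of about $3\beta$ iterations then succeeds with limiting probability close to $95\%$.

## VI. Conclusion

Under Assumption 1, we have determined when ADMM$_p$ identifies its final support and how often the switching rule of [1] is correct. Identification takes order $\beta\log s$ iterations, while detecting it with fixed confidence takes a window of order $\beta$.

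The results concern independent Gaussian measurements, a large penalty, a weight of order $\sqrt s$, and the start (4). They do not cover the coherent matrices, small penalties and very small weights used in the experiments of [1]. We leave those cases open, as well as the range of $m$ between $s\log(n/s)$ and $s\log^2n$.

## Appendix A: Proof of Lemma 1

Abbreviate $\lambda=\lambda(x)$ and $\tilde\lambda=\lambda(\tilde x)$, and similarly for $\mu$. Write $\tilde w=\tilde\lambda\tilde v-\tilde\mu\tilde x$. Let $U=\{j\in S:|v_j|>1-\varrho\}$, which contains $\operatorname{supp}(x)$, and let $\Omega=\langle\tilde v-v,D\rangle$. Convexity gives

$$
\Omega\ge\|\tilde x\|_1-\|x\|_1-\langle v,D\rangle=\sum_j\big(|\tilde x_j|-v_j\tilde x_j\big)\ge\varrho\|D_{U^c}\|_1 .
$$

So both $\langle v,D\rangle$ and $\|\tilde x\|_1-\|x\|_1$ differ from $\langle v_U,D\rangle$ by at most $2\Omega/\varrho$. Next,

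$$
\langle\tilde w-w,D\rangle=\tilde\lambda\Omega+(\tilde\lambda-\lambda)\langle v,D\rangle-\tilde\mu\|D\|^2-(\tilde\mu-\mu)\langle x,D\rangle .
$$

Up to errors $O(\|D\|^2/s)$,

$$
\tilde\lambda-\lambda=-\frac{\gamma\langle x,D\rangle}{\|x\|^3},\qquad
\tilde\mu-\mu=\frac{\gamma(\|\tilde x\|_1-\|x\|_1)}{\|x\|^3}-\frac{3\gamma\|x\|_1\langle x,D\rangle}{\|x\|^5}.
$$

Put $\hat x=x/\|x\|$ and $\sigma=v_U/\sqrt s-\kappa\hat x$. Then $\sigma\perp\hat x$ and $\|\sigma\|^2\le N-\kappa^2$. Substitution yields

$$
\langle\tilde w-w,D\rangle\ge\Big(\tilde\lambda-\frac{C\|D\|}{\varrho\sqrt s}\Big)\Omega-\langle QD,D\rangle-\frac{C\|D\|^3}{\sqrt s},
$$

where

$$
Q=\frac{\gamma_0}{r^2}\big(\kappa(I-\hat x\hat x^\top)+\hat x\sigma^\top+\sigma\hat x^\top\big).\tag{16}
$$

The coefficient of $\Omega$ is nonnegative if $c$ is small. The largest eigenvalue of $Q$ is $\gamma_0(\kappa+\sqrt{\kappa^2+4\|\sigma\|^2})/(2r^2)$, which proves (6). The last assertion follows from $\kappa+\sqrt{4-3\kappa^2}\le4/\sqrt3$, $r\ge0.9$ and $\gamma_0\le1/3$. ∎

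## Appendix B: Proof of Proposition 1

Condition on a matrix $A$ satisfying (5), and write $Z=x_S^*$. Then

$$
\bar\xi=Z+\psi,\qquad\psi=(G-I)(Z-\bar X(\bar\xi))+A_S^\top\varepsilon .
$$

As functions of $Z$, both $\psi$ and $\bar\theta$ are $C\eta$-Lipschitz, and $\|\psi\|\le C\eta(\sqrt s+\|Z\|)$.

The central limit theorem and (7) give $\Theta(Z)=\theta_*+O_{\mathbb P}(s^{-1/2})$. The Gaussian Poincaré inequality turns this into a bound in expectation. Hence

$$
\mathbb E|\bar\theta-\theta_*|+\frac1s\sum_i\mathbb E|\psi_i|\le C\eta.\tag{17}
$$

In this proof we clip $\bar\theta$ to $[\theta_*-\theta_0/4,\theta_*+\theta_0/4]$. This preserves the estimates above and w.h.p. changes nothing. Let $\mathcal I=[-1,\theta_*-\theta_0/2]$. If $\varsigma=\pm1$ and $\bar\theta-\varsigma\bar\xi_i\in\mathcal I$, then $\varsigma=\operatorname{sign}(\bar\xi_i)$, so this number is $\chi_i$.

Fix $j$, a set $I\subset S$ of size $j$, and signs $\varsigma_i$. Given $Z_{S\setminus I}$, the map

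$$
Z_I\mapsto(\bar\theta-\varsigma_i\bar\xi_i)_{i\in I}
$$

is an isometry plus a $C\eta$-Lipschitz map. It is therefore a bi-Lipschitz bijection of $\mathbb R^j$, with absolute Jacobian $1+O(\eta)$.

Let $\zeta_I$ be the value of $|\bar\theta-\theta_*|+\sum_{i\in I}|\psi_i|$ at $Z_I=0$. The preimage $z$ of $y\in\mathcal I^j$ satisfies $\varsigma_iz_i=\theta_*-y_i+O(\zeta_I+\eta)$. So the conditional density at $y$ is

$$
\prod_{i\in I}\phi(\theta_*-y_i)+O(\zeta_I+\eta).
$$

By (17), the average of $\mathbb E\zeta_I$ over $I$ is $O(\eta)$. Summing over indices and signs shows that the $j$th factorial moment measure of the margins has density

$$
s^j\Big(\prod_{l=1}^j2\phi(\theta_*-y_l)+O(\eta)\Big)\qquad\text{on }\mathcal I^j.\tag{18}
$$

Part 1 follows by the method of factorial moments [21, Ch. 6].

By (18), the number of margins in an interval of length $y$ in $\mathcal I$ has mean $\asymp sy$ and variance at most $Csy+C\eta(sy)^2$. By Chebyshev's inequality, it is positive and at most twice its mean, except with probability

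$$
C/(sy)+C\eta.\tag{19}
$$

For part 2, sum (19) over a geometric grid of ratio $\sqrt q$. There are $O(\log s)$ intervals, and $\eta\log s\to0$.

For part 3, it suffices to consider dyadic $y\le c$. When $y>s^{-1/2}$, sum (19). When $y\le s^{-1/2}$, Markov's inequality bounds each failure probability by $C\sqrt y$, and these sum to $O(s^{-1/4})$.

For part 4, the events $\{|\bar\xi_i|>\bar\theta\}$ and $\{|Z_i|>\theta_*\}$ can differ only when $\big||Z_i|-\theta_*\big|\le C(\zeta_{\{i\}}+\eta)$. Since $\zeta_{\{i\}}$ is independent of $Z_i$, (17) shows that $N(\bar\theta)$ is within $O_{\mathbb P}(\eta)$ of its Gaussian value. The same holds for $R$, $\kappa$ and $P$ by Lipschitz continuity. Now use (8). ∎

## Appendix C: Proof of Proposition 2

Let $p_1=\gamma_0/r-\theta$ and $p_2=r-P(\theta)$. By (7) and (9), almost everywhere,

$$
\dot p_1=-\frac Rr\,p_1+\frac{\gamma_0}{r^2}\,p_2,\qquad\dot p_2=\frac{\theta(N-\kappa^2)}r\,p_1-p_2.\tag{20}
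$$

W.h.p. $p_1(0)\ge c$, and $p_2(0)=0$. The off-diagonal coefficients are nonnegative, so $p_1>0$ and $p_2\ge0$. Thus $\theta$ increases, $r$ decreases, and $\theta P(\theta)\le\theta r<\gamma_0$. The solution therefore exists for all time, with $\theta<\bar\theta$ and $0.93\le r\le1.001$.

In this range $R/r\ge0.62$, and both off-diagonal coefficients are at most $0.39$. Consequently $p_1+p_2\le Ce^{-t/5}$, and $(\theta,r)$ converges to $(\bar\theta,P(\bar\theta))$ at this rate. By Proposition 1(3), the coefficients in (20) differ from their limits by $O(e^{-t/10})$.

For the rest of this paragraph, evaluate $N,\kappa,R,P$ at $\bar\theta$. Put $B=\gamma_0/P^2$, so that $\bar\theta/P=B$ and $R/P=1-B\kappa$. The ratio $u=p_2/p_1\ge0$ satisfies a Riccati equation whose quadratic coefficient is at most $-c$, so it is bounded. Hence

$$
\dot u=-B(u-u_+)(u-u_-)+O(e^{-t/10}),\qquad u_\pm=\tfrac12\big(-\kappa\pm\sqrt{4N-3\kappa^2}\big).
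$$

W.h.p. $N-\kappa^2\ge c$, because the Cauchy–Schwarz inequality is strict for the Gaussian limit. Thus $u_+\ge c$ and $u_-\le-c$, which gives $u=u_++O(e^{-ct})$. It follows that

$$
\dot p_1/p_1=-(1-B\kappa)+Bu_++O(e^{-ct})=-\bar\nu+O(e^{-ct}).
$$

Integrating this identity, and then $\dot\chi=-(R/r)p_1$, proves the estimates in part 1. The upper bound in part 4 follows from $1-\mu(\bar x)-\bar\nu=Bu_+$. The lower bound follows from the last assertion of Lemma 1.

The same argument applies to a standard normal $\xi$ and proves the claim about (10). The vector fields in (9) converge uniformly in probability to the Gaussian one, so their solutions converge on bounded time intervals. Since $\bar\nu\to\nu$ and the error $O(e^{-ct})$ is uniform in $s$, we obtain $2\phi(\theta_*)\bar c\to c_*$.

Finally, let $\alpha=r/R(\theta)$. Using $R'=-\kappa$, equations (9) become

$$
\alpha\dot\theta=\lambda(X)-\theta,\qquad\dot\alpha=1-(1-\mu(X))\alpha .
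$$

These give the differential equation in (13) on the support of $X$. Off the support, take $v_i=\bar\xi_i/\lambda(X)$, which lies in $[-1,1]$ because $|\bar\xi_i|\le\theta<\lambda(X)$. The remaining bounds follow from $|X_i|=\alpha(\chi(t)-\chi_i)_+$, from $|\dot\theta|+|\dot\alpha|\le C\rho$, and from (12). ∎

## Appendix D: Proof of Proposition 3

We work on the events in (5), Proposition 1(3) and Proposition 2. Put $k_{\max}=\lceil15\beta\log s\rceil$, which is at most $n^2$, and write $\rho_k=\rho(t_k)$. All iteration sequences are extended as constants to negative indices.

### Step 1: Eliminating $y$ and $z$

Equations (2) and (4) give $z^k=A^\top(Ay^k-b)$ and $y^k=x^k-h(z^k-z^{k-1})$. Therefore

$$
Ay^k=(I-E)Ax^k+EAy^{k-1},\qquad E=AA^\top(\beta I+AA^\top)^{-1},\qquad 0\preceq E\preceq\tfrac13I.
$$

The input of the proximal step is thus

$$
y^k-hz^k=x^k+hA^\top\pi^k,\qquad\pi^k=b-\sum_{l\ge0}\Gamma_lAx^{k-l},\tag{21}
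$$

where $\Gamma_0=2(I-E)$ and $\Gamma_l=(I-E)(2E-I)E^{l-1}$ for $l\ge1$. These matrices depend only on $AA^\top$. They satisfy $\sum_l\Gamma_l=I$ and $\|\Gamma_l\|\le3^{1-l}$. Put $G_l=A_S^\top\Gamma_lA_S$.

For $J\subset S$, define the *$J$-run* by restricting (4) and the proximal step to $\mathbb R^J$, while keeping the matrices $\Gamma_l$. Any ties are broken by a fixed measurable rule. The $J$-run is a function of $(A_J,AA^\top,d_J)$. Until Step 5, $x^k$ denotes the $S$-run.

A $J$-run in $\mathcal R$ satisfies, with zero *defect* $f^k$,

$$
x^{k+1}-x^k+h\Big(w^{k+1}+\sum_{l\ge0}(G_l)_{JJ}x^{k-l}-d_J\Big)=hf^k,\qquad w^{k+1}\in\partial g(x^{k+1}).\tag{22}
$$

Here $g$ is restricted to $\mathbb R^J$. We write $w^k=\lambda_kv^k-\mu_kx^k$.

Suppose that all iterates up to $x^k$ have norm between $0.91\sqrt s$ and $1.09\sqrt s$. Since $g\le\gamma_0s$ on $\mathbb R^S$, every proximal point is within $C\sqrt{hs}$ of $x^k$. Lemma 1 then shows that it is unique, and (22) gives $\|x^{k+1}-x^k\|\le Ch\sqrt s$. This allows the inductions below to keep the runs in $\mathcal R$.

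### Step 2: A stability estimate

Consider two solutions of (22). Let $D^k$ be their difference, and let $e_k$ be the norm of the difference of their defects. Suppose that, for some $\nu_k\in[0,1]$,

$$
\langle w^{k+1}-\tilde w^{k+1}+G_{JJ}D^{k+1},D^{k+1}\rangle\ge\nu_k\|D^{k+1}\|^2.
$$

Set $B_k=\sum_{l\ge0}2^{-l}\|D^{k-l}-D^{k-l-1}\|^2$. Then

$$
B_{k+1}=\|D^{k+1}-D^k\|^2+\tfrac12B_k,\qquad\Big\|\sum_l(G_l)_{JJ}(D^{k-l}-D^{k+1})\Big\|\le C\sqrt{B_{k+1}}.
$$

Pair the difference of the two equations with $2D^{k+1}$. Young's inequality gives

$$
(1+2h\nu_k-Ch^2)\|D^{k+1}\|^2+\tfrac34B_{k+1}\le\|D^k\|^2+\tfrac12B_k+2he_k\|D^{k+1}\|.
$$

Thus $V_k=(\|D^k\|^2+B_k/2)^{1/2}$ satisfies $V_{k+1}\le e^{-h(\nu_k-Ch)}V_k+3he_k$. We obtain

$$
\|D^k\|\le Ce^{-at_k}\sup_{l\le0}\|D^l\|+Ch\sum_{j<k}e^{-a(t_k-t_j)}e_j\tag{23}
$$

in each of the following cases. In both, the hypotheses are needed only up to index $k$.

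**Crude case: $a=1/3$.** This applies if both sequences lie in $\mathcal R$ and $\|D^j\|\le c\sqrt s$. Indeed, Lemma 1 with $N=1$ and $\varrho=1/2$, together with (5), allows $\nu_j=1/2$.

**Sharp case: $a=\bar\nu$, for $k\le k_{\max}+1$.** This applies if, in addition, one of the two sequences satisfies, for $j\ge1$,

$$
\|x^j-\bar x\|+\|v^j-\bar v\|+\|D^j\|\le\epsilon_j\sqrt s,\qquad\epsilon_j=C(e^{-t_j/3}+s^{-1/2}).\tag{24}
$$

To see this, apply Lemma 1 with $\varrho=\sqrt{\epsilon_j}$ when $\epsilon_j$ is small. If $|v_i^j|>1-\varrho$, then either $|\bar v_i|>1-2\varrho$ or $|v_i^j-\bar v_i|\ge\varrho$. The first possibility implies $\chi_i<\varrho$, and the second holds for at most $\epsilon_js$ indices. By Proposition 1(3), we may take $N=N(\bar\theta)+C\epsilon_j^{1/4}$.

Comparing (6) with (8), we may therefore take $\nu_{j-1}\ge\bar\nu-C\eta-C\epsilon_j^{1/4}$. When $\epsilon_j$ is not small, the crude value already satisfies this bound. The total loss $h\sum_{j\le k_{\max}+1}(\eta+\epsilon_j^{1/4})$ is bounded, which proves the sharp case.

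### Step 3: Euclidean tracking

Put $X^k=X(t_k)$, and let $\hat v^{k+1}$ be the average of $v(t)$ over $[t_k,t_{k+1}]$. Entries of $X$ never change sign or return from zero. Hence $\hat v^{k+1}\in\partial\|X^{k+1}\|_1$.

Integrate (13), and use $d=\bar\xi+(G-I)\bar x$. This shows that $X^k$ solves (22) with defect at most $C\eta\sqrt s\,\rho_k$. Also, $\|x^0-X^0\|\le C\|d-\bar\xi\|\le C\eta\sqrt s$.

The crude case of (23) and induction give $\|x^k-X^k\|\le C\eta\sqrt s\,e^{-t_k/3}$ for all $k$. Comparing the run with its own shift by one iteration gives $\|x^{k+1}-x^k\|\le Ch\sqrt s\,e^{-t_k/3}$. Solving (22) for $v^{k+1}$ and using (12), we obtain

$$
\|x^k-\bar x\|+\|v^k-\bar v\|\le C\sqrt s\,e^{-t_k/3}\qquad(k\ge1).\tag{25}
$$

The sharp case now applies. For $k\le k_{\max}+1$, it gives

$$
\|x^k-X^k\|\le C\omega^2\sqrt s\,\rho_k,\qquad\|x^k-\bar x\|\le C\sqrt s\,\rho_k.\tag{26}
$$

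Next, fix $i\in S$, put $J=S\setminus\{i\}$, and let $\tilde x^k$ be the $J$-run. The sequence $x_J^k$ solves (22) on $\mathbb R^J$ with

$$
\|f^k\|\le C\sum_{l\ge0}2^{-l}|x_i^{k+1-l}|,\qquad\|x_J^0-\tilde x^0\|\le C|x_i^0|.\tag{27}
$$

These bounds follow from the Lipschitz continuity of $\lambda$, $\mu$ and the scalar factor in (4).

We have $\sup_k|x_i^k|\le C(|x_i^*|+\eta\sqrt s)=o(\sqrt s)$. Hence the crude case applies to $D^k=x_J^k-\tilde x^k$ for all $k$. Comparison with its shift shows that $\tilde x^k$ has a limit $\tilde x^\infty$. Letting $k\to\infty$ in (23) gives

$$
\|D^\infty\|=\|\bar x_J-\tilde x^\infty\|\le C|\bar x_i|\le C|\chi_i|.\tag{28}
$$

### Step 4: Consequences of rotation invariance

Let $J\subset S$ and $i\notin J$. Let $M$ be a matrix determined by $(A_J,AA^\top,x^*)$. Multiplying $A_{J^c}$ on the right by an independent Haar orthogonal matrix preserves the law of $A$ and leaves $M$ unchanged. Thus $Ma_i$ may be replaced by $MA_{J^c}u$, with $u$ uniform on the unit sphere of $\mathbb R^{n-|J|}$.

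By concentration on the sphere [20], outside an event of probability $n^{-100}$, the bound $\|A\|^2<5n/m$ implies

$$
\|Ma_i\|\le Cm^{-1/2}\big(\|M\|_F+\sqrt{\log n}\,\|M\|\big).\tag{29}
$$

Take $J=S\setminus\{i\}$, and stack the matrices $2^lA_J^\top\Gamma_l$ to form $M$. Then $\|M\|\le C$ and $\|M\|_F\le C\sqrt s$. So w.h.p., for all $i\in S$ and $l\ge0$,

$$
\|(G_l)_{Ji}\|\le C\eta\,2^{-l}.\tag{30}
$$

We also claim that w.h.p., for all $i\in S$ and $k\le k_{\max}$,

$$
|a_i^\top u|\le C\sqrt{\frac{\log n}m}\,\|u\|\quad\text{for}\quad u=A_J\tilde x^\infty\quad\text{and}\quad u=\sum_l\Gamma_lA_J(\tilde x^{k-l}-\tilde x^\infty).\tag{31}
$$

For this purpose, set $\tilde x^\infty=0$ whenever the limit does not exist. These vectors depend on $a_i$ through $d_J$, so (29) does not apply directly. However,

$$
d_J=A_J^\top(A_J\check x+\varepsilon),\qquad\check x=x_J^*+x_i^*G_{JJ}^{-1}G_{Ji}.
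$$

If $\check x$ is replaced by $x_J^*$, then (29) applies, and the failure probability for a given $i$ is at most $n^{-97}$.

Given $(A,x_i^*)$, the vector $\check x$ is a shifted standard Gaussian. Under (5), the shift has norm at most $C\eta\sqrt{\log s}\le1$. Its likelihood ratio therefore has second moment at most $e$. By Cauchy–Schwarz, the actual failure probability on the event (5) is at most $(e\,n^{-97})^{1/2}$. A union bound over $i$ proves (31).

### Step 5: Indices outside $S$ never enter

The vectors $b$ and $\pi^k$ of the $S$-run have norm at most $C\sqrt s$ and are determined by $(A_S,AA^\top,x^*)$. By (29), w.h.p.,

$$
\max_{j\notin S}|a_j^\top b|=o(1),\qquad\max_{j\notin S}\,\sup_k|a_j^\top\pi^k|=o(1).\tag{32}
$$

Here we use a union bound for $k\le k_{\max}$ and (25) for later $k$. In particular, the full and restricted initial points agree.

Suppose that the two runs agree through iteration $k$, and let $q=x^k+hA^\top\pi^k$. Then $\|q\|\le2\sqrt s$. Let $x$ be a global proximal point in $\mathbb R^n$, and suppose that $x_j\ne0$ for some $j\notin S$.

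Scale invariance of $g$ gives $\|x\|\le\|q\|$, so $\lambda(x)\ge\gamma_0/2$. Invariance under signed permutations shows that $x_lq_l\ge0$, and that $|q_l|>|q_j|$ implies $|x_l|\ge|x_j|$. Stationarity therefore reads

$$
(1-h\mu(x))|x_l|=|q_l|-h\lambda(x)\qquad\text{whenever }x_l\ne0.
$$

For $l=j$, the right side is negative by (32), so $1-h\mu(x)<0$. Choose $l\in S$ with $|q_l|\ge1/2>|q_j|$. Subtracting the two equations gives $|x_l|<|x_j|$, a contradiction.

Thus ADMM$_p$ coincides with the $S$-run. Proposition 1(3) gives

$$
\min_i|\chi_i|\ge cs^{-2}.\tag{33}
$$

Together with (32), this shows that $0\in\operatorname{ri}\partial F(\bar x)$.

### Step 6: Tracking a single entry

Define $\xi^k=d+x^k-\sum_lG_lx^{k-l}$. Equation (22) becomes

$$
(1-h\mu_{k+1})x_i^{k+1}=\mathcal S_{h\lambda_{k+1}}\big((1-h)x_i^k+h\xi_i^k\big).\tag{34}
$$

Fix $i\in S$. Use the notation $J$, $\tilde x^k$, $D^k$ from Step 3, and put $W_k=\rho_k+|\chi_i|$. We prove that

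$$
|\xi_i^k-\bar\xi_i|\le\omega W_k,\qquad|x_i^k-X_i^k|\le C\omega W_k\qquad(k\le k_{\max}).\tag{35}
$$

All constants are uniform in $i$.

We have $d_i-\bar\xi_i=(G_{ii}-1)\bar x_i+G_{iJ}(\tilde x^\infty+D^\infty)$. By (28), (30) and (31), this is $O(\omega^2W_0)$. Hence the second bound in (35) holds at $k=0$.

Assume that the first bound holds at all indices $j<k$. We derive three estimates up to index $k$ and then close the induction.

*The entry follows the flow.* Integrate the $i$th equation in (13) over one step. By (26) and Proposition 2(3),

$$
(1-h\mu_{j+1})X_i^{j+1}=\mathcal S_{h\lambda_{j+1}}\big((1-h)X_i^j+h\bar\xi_i+O(h\omega W_j)\big).
$$

Soft thresholding is nonexpansive. Comparison with (34) gives

$$
|x_i^{j+1}-X_i^{j+1}|\le\frac{1-h}{1-h\mu_{j+1}}|x_i^j-X_i^j|+Ch\omega W_j.
$$

Now $\mu_j=\mu(\bar x)+O(e^{-t_j/3})$, and $1-\mu(\bar x)\ge\bar\nu+c$ by Proposition 2(4). Summation proves the second bound in (35) for $j\le k$. In particular, $|x_i^j|\le CW_j$.

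*Its increments are small.* We claim that $|x_i^j-x_i^{j-1}|\le ChW_j$ for $j\le k$. If $|\chi_i|\ge\theta_0/2$, this follows directly from (34).

Otherwise, assume by symmetry that $\bar\xi_i>0$. Then $\bar\xi_i\ge\theta_0/2$, so $d_i$ and $\xi_i^j$, for $j<k$, are positive. Hence $x_i^j\ge0$ for $j\le k$, and the right side of (34) at index $j$ equals

$$
\big((1-h)x_i^j+h(\xi_i^j-\lambda_{j+1})\big)_+.
$$

The claim follows because $|\xi_i^j-\lambda_{j+1}|\le CW_j$.

*Its effect on the other entries is small.* By (27) and the crude case of (23), $\|D^j\|\le C(1+|\chi_i|)$. If $|\chi_i|\ge1$, this is at most $CW_j$.

If $|\chi_i|<1$, then $|\bar x_i|+\|D^j\|\le C$. By (25), the sequence $x_J^j$ then satisfies (24), where we assign its zero $i$th entry the subgradient $\bar v_i$. The sharp case gives $\|D^j\|\le C((1+t_j)\rho_j+|\chi_i|)$. In both cases,

$$
\|D^j\|\le CW_j\log s\qquad(j\le k).\tag{36}
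$$

*Closing the induction.* By (11) and $\sum_lG_l=G$,

$$
\begin{aligned}
\xi_i^k-\bar\xi_i={}&(1-G_{ii})(x_i^k-\bar x_i)+\sum_l(G_l)_{ii}(x_i^k-x_i^{k-l})\\
&-\sum_l(G_l)_{iJ}(D^{k-l}-D^\infty)-a_i^\top\sum_l\Gamma_lA_J(\tilde x^{k-l}-\tilde x^\infty).
\end{aligned}
$$

The first two terms are $O(\eta W_k)$. The third is $O(\eta W_k\log s)$ by (28), (30) and (36). By (26), (28), (31) and (36), the fourth is at most

$$
C\sqrt{\frac{\log n}m}\big(\sqrt s\,\rho_k+W_k\log s\big)\le C\omega^2W_k.
$$

Their sum is $O(\omega^2W_k)$, which is at most $\omega W_k$ for large $s$. This proves (35).

### Step 7: Deletion times

First let $k\le k_{\max}$ and $t_k<\tau_i-C_1\omega$, where $C_1$ is a large constant. Since $-\dot\chi\asymp\chi$, we have $\chi(t_k)-\chi_i\ge cC_1\omega W_k$. Proposition 2(3) and (35) show that $x_i^k$ has the sign of $\bar\xi_i$.

Next let $t_k\ge\tau_i$, so that $\chi_i\ge\chi(t_k)$ and $W_k\asymp\chi_i$. By Proposition 2(1),

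$$
\lambda(X^k)-|\bar\xi_i|=\big(\lambda(X^k)-\theta(t_k)\big)+\chi_i-\chi(t_k)\ge c\chi_i .
$$

Equations (26), (34) and (35) now give

$$
|x_i^{k+1}|\le\big(|x_i^k|-ch\chi_i\big)_+.
$$

At the first such $k$, we have $X_i^k=0$, and hence $|x_i^k|\le C\omega\chi_i$. So the entry vanishes within a further time $C\omega$ and remains zero through $k_{\max}$.

By (33), every finite $\tau_i$ is at most $5\log s$. For $k\ge k_{\max}$, (25) gives $\|x^k-\bar x\|+\|v^k-\bar v\|\le Cs^{-9/2}$. By (33), the nonzero entries of $\bar x$ keep their signs in $x^k$. All other entries satisfy $|v_i^k|<1$ and are therefore zero. This proves (14) for every $k$. ∎

## Appendix E: Proofs of Theorems 1–3

*Proof of Theorem 1.* Let $\chi_{(1)}<\chi_{(2)}<\cdots$ be the positive margins, and let $\tau_{(j)}$ be their deletion times. By Proposition 1(1), the variables $2\phi(\theta_*)s\chi_{(j)}$, $j\le j_0$, converge jointly to the $U_j$. Proposition 2(1) gives

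$$
\bar\nu\tau_{(j)}=\log(\bar c/\chi_{(j)})+o_{\mathbb P}(1).
$$

By Proposition 1(4), $(\bar\nu-\nu)\log s\to0$ in probability. Therefore

$$
\big(\nu\tau_{(j)}-\log(c_*s)\big)_{j\le j_0}\longrightarrow(-\log U_j)_{j\le j_0}.\tag{37}
$$

Proposition 3 gives $|hK_{(j)}-\tau_{(j)}|\le C\omega$ w.h.p. Finally, $U_1$ is exponential with mean one. ∎

*Proof of Theorem 2.* First suppose that $0<\vartheta<\infty$, and put $L=\vartheta/\nu$, so that $hT\to L$. Fix $j_0>j$. Let $\mathcal A$ be the event that every subinterval of $[0,\tau_{(j_0+1)}]$ of length $L/3$ contains a deletion time.

Since $-\dot\chi\asymp\chi$, the image of such an interval under $\chi$ contains $[y/q,y]$ for a fixed $q>1$ and some $y\in[\chi_{(j_0+1)},\bar\theta-\theta_0]$. Proposition 1(1)–(2) therefore gives

$$
\lim_{j_0\to\infty}\liminf_{s\to\infty}\mathbb P(\mathcal A)=1.
$$

By (14), the support changes during any window that contains a deletion time farther than $C\omega$ from both ends. It is constant during any window that stays farther than $C\omega$ from all deletion times. On $\mathcal A$, no window satisfying (3) can thus start before time $\tau_{(j_0+1)}-C\omega$.

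By (37), the gaps $\tau_{(l)}-\tau_{(l+1)}$, $l\le j_0$, have limits that are almost surely positive and different from $L$. Outside an event of probability $o(1)$, the rule therefore stops in the earliest of these gaps that exceeds $L$. If there is none, it stops after the last deletion.

In gap $l$, the support consists of $\operatorname{supp}(\bar x)$ and exactly $l$ further indices. Hence, on $\mathcal A$ and up to an event of probability $o(1)$,

$$
\mathcal E_T\le j\quad\Longleftrightarrow\quad\tau_{(l)}-\tau_{(l+1)}<L\ \text{ for all }j<l\le j_0.
$$

The ratios $U_l/U_{l+1}$ are independent, with $\mathbb P(U_l/U_{l+1}\le u)=u^l$ for $0\le u\le1$ [19]. By (37), the probability of the event on the right tends to $\prod_{j<l\le j_0}(1-e^{-l\vartheta})$. Letting $j_0\to\infty$ proves (15).

For the endpoint cases, note that $k_T$ is nondecreasing in $T$. Compare with $T'=\lceil\vartheta'\beta/\nu\rceil$, where $0<\vartheta'<\infty$.

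If $\vartheta=\infty$ and the $T'$-rule succeeds, then the $T$-window ends after time $\tau_{(1)}+C\omega$, so the $T$-rule succeeds too. Let $\vartheta'\to\infty$.

If $\vartheta=0$ and the $T'$-rule stops in gap $l$, then the last $l$ indices to be deleted still belong to $\Lambda_{k_T}$, so $\mathcal E_T\ge l$. Let $\vartheta'\to0$. ∎

*Proof of Theorem 3.* If $\mathcal E_T=0$, then (14) shows that $u^0$ has the sign pattern of $\bar x$. It also shows that $u^0$ is produced between times $\tau_{(1)}-C\omega$ and $15\log s$. By Propositions 1–3,

$$
\|u^0-\bar x\|\le C\sqrt s\,\chi_{(1)}=O_{\mathbb P}(s^{-1/2}).
$$

Moreover, w.h.p. every nonzero entry of $\bar x$ has magnitude at least $s^{-1.1}$, by Proposition 1(1).

On the relatively open orthant containing $\bar x$, the restricted objective equals

$$
\gamma\frac{\langle\operatorname{sign}\bar x,u\rangle}{\|u\|}+\tfrac12\|Au-b\|^2.
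$$

Its Hessian at $\bar x$ is the restriction of $G-Q$ to $\operatorname{supp}(\bar x)$, with $Q$ given by (16) for $U=\operatorname{supp}(\bar x)$. The smallest eigenvalue is at least $\bar\nu-3\eta$. The Hessian is $C/\sqrt s$-Lipschitz on a ball of radius $c\sqrt s$.

The usual Newton estimate gives $\|u^{j+1}-\bar x\|\le C_1\|u^j-\bar x\|^2/\sqrt s$ with $C_1\ge1$. W.h.p. $C_1\|u^0-\bar x\|/\sqrt s\le s^{-0.9}$, and this quantity is at least squared at each step. For $j\ge1$, the error is at most $s^{-1.3}$. The iterates therefore remain in the orthant, and the induction continues. ∎
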